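# Exact Line Search Can Make the Frank-Wolfe Method Exponentially Slower under an Error Bound Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe (FW) method over a strongly convex set adapts to a Hölderian error bound with exponent $\theta$. The known guarantee $O(t^{-1/(1-\theta)})$ is the same for exact line search and for the short step. From any given point, line search decreases the objective at least as much as the short step. We ask whether it also converges at least as fast, and show that it need not. For every $\theta\in(0,1/2]$ and $n\ge3$, we construct a smooth convex objective with exponent $\theta$ on the Euclidean ball of $\mathbb R^n$ that separates the two rules. From **every** initial point, the short step has error $O(t^{-1/(1-2\theta)})$ if $\theta<1/2$, and converges linearly if $\theta=1/2$. From an **open set** of initial points, line search has error $\Theta(t^{-1/(1-\theta)})$, the worst that the guarantee allows. Under quadratic growth, line search can thus raise the iteration count from $O(\log(1/\epsilon))$ to $\Theta(1/\sqrt\epsilon)$. The threshold $1/2$ is sharp, since for larger exponents the two rules coincide near the solution.

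## 1 Introduction

This note concerns the problem
$$\min_{x\in\Omega}f(x),$$
where $\Omega\subset\mathbb R^n$ is compact and strongly convex, $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f$ is Lipschitz on $\Omega$. All norms are Euclidean. We write $\Omega_*$ for the optimal set and $f_*$ for the optimal value. A constant $L_f>0$ is *admissible* if
$$f(x')\le f(x)+\nabla f(x)^\top(x'-x)+\tfrac{L_f}{2}\|x'-x\|^2\qquad\text{for all }x,x'\in\Omega .$$
Our aim is to compare, on one and the same problem, the two classical step sizes of the FW method (Frank and Wolfe, 1956).

> **Algorithm 1 (FW method).** Choose $x_0\in\Omega$. For $t=0,1,\dots$:
>
> 1. Find $y_t\in\arg\min_{y\in\Omega}\nabla f(x_t)^\top y$, and let $G_t=\nabla f(x_t)^\top(x_t-y_t)$.
> 2. Choose the step size by one of two rules.
>    - *Option I (line search):* $\eta_t\in\arg\min_{\eta\in[0,1]}f(x_t+\eta(y_t-x_t))$.
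>    - *Option II (short step):* $\eta_t=\min\{1,\,G_t/(L_f\|y_t-x_t\|^2)\}$, with $\eta_t=0$ if $y_t=x_t$.
> 3. Set $x_{t+1}=x_t+\eta_t(y_t-x_t)$.

Let $h_t=f(x_t)-f_*$. Convexity gives $G_t\ge h_t$. It is classical that $h_t$ decreases to zero under both options. Option II also satisfies
$$h_{t+1}\le h_t-\tfrac{L_f}{2}\|x_{t+1}-x_t\|^2. \tag{1}$$

Faster rates than $O(1/t)$ follow from the next two conditions.

**Definition 1 (Hölderian error bound, HEB).** The problem satisfies the HEB with exponent $\theta\in[0,1]$ if there is $c>0$ with $\operatorname{dist}(x,\Omega_*)\le c\,(f(x)-f_*)^\theta$ for all $x\in\Omega$.

**Definition 2.** The set $\Omega$ is strongly convex if there is $\alpha>0$ with the following property. For all $x,y\in\Omega$ and $\gamma\in[0,1]$, the ball with center $\gamma x+(1-\gamma)y$ and radius $\frac\alpha2\gamma(1-\gamma)\|x-y\|^2$ lies in $\Omega$.

Garber and Hazan (2015) proved $h_t=O(1/t^2)$ for strongly convex objectives over such sets. Xu and Yang (2018) showed that under the HEB with $\theta<1$ both options satisfy
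$$h_t=O\big(t^{-1/(1-\theta)}\big). \tag{2}$$
Kerdreux et al. (2021) extended this to uniformly convex sets. These analyses treat Option I by comparing one of its steps with a short step from the same point. They do not compare the two trajectories.

The recent lower bounds do not separate the options either. Halbey et al. (2026a) proved an $\Omega(1/t^2)$ bound for an isotropic quadratic on a ball, where the options coincide. Their slow trajectories are extremely sensitive to the initial point. Pokutta (2026) showed that, in the plane, the initial points whose trajectories eventually follow that slow regime form a null set. Halbey et al. (2026b) treated $\ell_p$ balls, with a matching bound at $\theta=1/2$ and a weaker one for $\theta<1/2$. The oracle bounds of Grimmer and Liu (2026) apply to both options, in a dimension that grows with the horizon.

It is therefore natural to ask whether line search can lose a faster rate that the short step would have achieved. Theorem 1 shows that it can, already on the three-dimensional ball:

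| | Option I, open set of starts | Option II, every start |
|---|---|---|
| $0<\theta<1/2$ | $\Theta(t^{-1/(1-\theta)})$ | $O(t^{-1/(1-2\theta)})$ |
| $\theta=1/2$ | $\Theta(t^{-2})$ | linear |

The last column is the rate that the projected gradient method has under the HEB (Bolte et al., 2017). To our knowledge, no such separation was known. The theorem also shows that worst-case behavior on the ball can survive perturbations of the initial point.

Our slow trajectory runs around a polygon on which the objective is almost constant. We take this idea from the planar non-convergence examples of Bolte and Pauwels (2020) for steepest descent and of Bolte et al. (2022) for FW over a square. Here the polygon must shrink to the solution at a prescribed speed and attract nearby line-search trajectories, while trapping no short-step trajectory.

## 2 Separation of the Two Options of the FW Method

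Fix $n\ge3$ and $\theta\in(0,1/2]$, and put $p=1/\theta\ge2$. Write $x=(u,v)\in\mathbb R\times\mathbb R^{n-1}$, and use the subscripts $u,v$ for the two components of other vectors. Let
$$\Omega=\{x:\|x\|^2\le 2u\}$$
be the unit ball centered at $(1,0)$. For a gradient $g\neq0$, the linear minimizer over $\Omega$ is
$$y=(1,0)-g/\|g\|. \tag{3}$$

The objective will be a valley that descends along the $u$-axis to the origin. It has a nearly flat floor surrounded by four shallow walls. Short steps slide to the floor and stay there, and on the floor $y_t$ is close to the solution. Line search instead travels the full length of one wall after another, and barely descends.

We begin with the cross-section of the valley. Indices $j$ are taken modulo 4. Let $e_0,e_1\in\mathbb R^{n-1}$ be orthonormal. For small $\delta>0$ define
$$
\begin{aligned}
z_0&=(1-\delta)e_0, & w_0&=6z_0+2z_1, & \lambda_0&=12, & b_0&=1,\\
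z_1&=-\delta e_0+(1+\delta)e_1, & w_1&=-6z_0+2z_1, & \lambda_1&=4, & b_1&=1+8\delta .
\end{aligned}
$$
Passing from $j$ to $j+2$ changes the signs of $e_j,z_j,w_j$ and leaves $\lambda_j,b_j$ unchanged. Direct calculation gives
$$w_{j+1}=w_j-\lambda_jz_j,\qquad z_{j+1}^\top z_j=\frac{\|z_j\|^2-1}{2}+O(\delta^2)=(-1)^{j+1}\delta+O(\delta^2). \tag{4}$$
For $d,\xi\in\mathbb R^{n-1}$ set
$$H(d)=\max_{\|\zeta\|\le\delta/10}\{\zeta^\top d-6\|\zeta\|^2\},\qquad P_j(\xi)=b_j+z_j^\top(\xi-w_j)+H(\xi-w_j),$$
$$F_\delta(\xi)=\max\{0,\ \|\xi\|-7,\ P_0(\xi),\dots,P_3(\xi)\}.$$
The function $F_\delta$ is convex and nonnegative, and $(\delta,\xi)\mapsto F_\delta(\xi)$ is Lipschitz on bounded sets.

**Lemma 1.** There is $\delta_0\in(0,1]$ such that the following hold for $0<\delta\le\delta_0$.

(a) $F_\delta$ is 2-Lipschitz and vanishes for $\|\xi\|\le1/2$.

(b) Every $z\in\partial F_\delta(\xi)$ satisfies $z^\top\xi\ge\|z\|\|\xi\|/14$.

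(c) If $\|\xi-w_j\|\le\delta$, then $\|\xi\|<7$ and $\partial F_\delta(\xi)=\{z_j+(\xi-w_j)/12\}$.

*Proof.* The function $H$ is $(\delta/10)$-Lipschitz and equals $\|d\|^2/24$ for $\|d\|\le1.2\delta$. Hence each $P_j$ is $(1+O(\delta))$-Lipschitz. Also $P_j(0)=1-\lambda_j/2+O(\delta)\le-1+O(\delta)$. This proves (a).

For (b), let $z\ne0$ and apply the subgradient inequality at $z/(2\|z\|)$, where $F_\delta$ vanishes. Since $\|z\|\le2$,
$$z^\top\xi\ge F_\delta(\xi)+\tfrac12\|z\|\ge\tfrac12\|z\|\,(F_\delta(\xi)+1).$$
Now use $\|\xi\|\le F_\delta(\xi)+7\le7(F_\delta(\xi)+1)$.

For (c), note that $\|w_j\|=\sqrt{40}+O(\delta)$ and $P_j(w_j)=b_j\ge1$. Both $P_{j-1}(w_j)$ and $P_{j+2}(w_j)$ are at most $-3+O(\delta)$. By (4),
$$P_{j+1}(w_j)-b_j\le O(\delta^2)+\begin{cases}(8-12+1.2)\delta,& j\text{ even},\\(-8+4+0.4)\delta,& j\text{ odd}.\end{cases}$$
So at $w_j$ the piece $P_j$ exceeds every other piece by at least $2.8\delta-O(\delta^2)$. Moving a distance $\delta$ reduces this margin by at most $2\delta+O(\delta^2)$. Thus $P_j$ is the only active piece on the stated ball. ∎

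We now define the objective. Set
$$k=126p,\qquad K=(4+8k)^{p/2},\qquad \mu=\frac1{2k^2K^2},\qquad a=\frac1{50\,p\,2^p}.$$
Let $B\ge1$ be a large constant, to be fixed later in terms of $p$. Put
$$\omega(r)=r^{(p-1)/2},\qquad\delta(r)=B\omega(r),\qquad s(r)=\sqrt{(1-r)^{-2}-1}.$$
By (3), a gradient $g$ with $\|g_v\|/g_u=s(r)$ produces $y_u=r$.

Choose $r_0\in(0,1/4]$ with $\delta(r_0)\le\delta_0$. Define $q_0(x)=a\|v\|^2$ and, for $0<r\le r_0$,
$$q_r(x)=r^{p-1}\Big(u-\frac{p-1}{p}\,r+\frac\mu2r^{p-1}+\frac k2\|v\|^2+s(r)\,r^{p/2}F_{\delta(r)}\big(r^{-p/2}v\big)\Big).$$
The last term in the bracket lies between $0$ and $4\sqrt r\|v\|\le r/8+32\|v\|^2$. Therefore
$$r^{p-1}\Big(u-\frac{p-1}{p}r\Big)\le q_r(x)\le r^{p-1}\Big(u+k\|v\|^2-\frac r4\Big)\qquad(0<r\le r_0). \tag{5}$$
Finally, let
$$q(x)=\max_{0\le r\le r_0}q_r(x),\qquad f(x)=\min_{\bar x\in\mathbb R^n}\Big\{q(\bar x)+\frac1{2\mu}\|x-\bar x\|^2\Big\}. \tag{6}$$

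We use two standard facts. First, each $q_r$ is convex, and $r\mapsto q_r(x)$ is upper semicontinuous on the compact set $[0,r_0]$. Hence $\partial q(x)$ is the convex hull of the sets $\partial q_r(x)$ over the *active* indices $r$, those attaining the maximum (Hiriart-Urruty and Lemaréchal, 2001, Theorem D.4.4.2).

Second, the envelope $f$ is convex, has a $(1/\mu)$-Lipschitz gradient on $\mathbb R^n$, and satisfies $0\le f\le q$. Moreover $g=\nabla f(x)$ if and only if $g\in\partial q(x-\mu g)$, and then $f(x)=q(x-\mu g)+\frac\mu2\|g\|^2$ (Moreau, 1965).

Given $x$, we write $g=\nabla f(x)$ and $\bar x=(\bar u,\bar v)=x-\mu g$. Thus $g$ is a convex combination of the following vectors, taken over the indices active at $\bar x$:
$$(0,2a\bar v)\ \text{ for }r=0,\qquad r^{p-1}\big(1,\ k\bar v+s(r)z\big)\ \text{ with } z\in\partial F_{\delta(r)}(r^{-p/2}\bar v)\ \text{ for }r>0. \tag{7}$$

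**Lemma 2.** The function (6) has the following properties.

(a) For $x\in\Omega$, $\sqrt{2\mu f(x)}\le(u^{p/2}+\|v\|)/k$.

(b) $\Omega_*=\{0\}$ and $f_*=0$. The HEB holds with exponent $\theta$ and with no larger exponent.

(c) $L_f$ is admissible if and only if $L_f\ge1/\mu$.

(d) For every $x$,
$$g_u\ge0,\qquad\|\bar v\|\le\|v\|,\qquad g_v^\top v\ge\tfrac1{14}\|g_v\|\|v\|,\qquad g_u\|v\|\le\tfrac2k\|g_v\|.$$

*Proof.* (a) On $\Omega$ we have $\|v\|^2\le2u$. For $r>0$, (5) shows that $q_r(x)>0$ forces $r\le(4+8k)u$, and then $q_r(x)\le K^2u^p$. Hence $f(x)\le q(x)\le K^2(u^{p/2}+\|v\|)^2$.

(b) By (a), $f(0)=0$. Let $0\ne x\in\Omega$. Since $\max\{u,\|v\|\}\ge\|x\|/2$, one of the numbers $\|x-\bar x\|$, $\|\bar v\|$, $\bar u$ is at least $\|x\|/4$. In the first two cases $f(x)$ is at least a constant times $\|x\|^2$. In the third, (5) with $r=r_0\|x\|/4\le\bar u$ gives $f(x)\ge q_r(\bar x)\ge r^p/p$. As $\|x\|\le2$ and $p\ge2$, in all cases $f(x)$ is at least a constant times $\|x\|^p$. The bound $f(u,0)\le K^2u^p$ excludes larger exponents.

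(c) Every $L_f\ge1/\mu$ is admissible. For the converse, fix a small $\tau>0$ and consider points $\hat x=(\tau,\hat v)$. At $\hat v=0$ we have $\sup_{r>0}q_r>q_0$. When $a\|\hat v\|^2=K^2\tau^p$ we have $\sup_{r>0}q_r\le q_0$, by the proof of (a). So at some intermediate $\hat x$, both $r=0$ and some $r\in(0,(4+8k)\tau]$ are active.

Then $\partial q(\hat x)$ contains vectors $g,g'$ of norm $O(\tau)$ with $g_u=0<g'_u$. The points $x=\hat x+\mu g$ and $x'=\hat x+\mu g'$ have norm $O(\tau)$ and first coordinate at least $\tau$, so they lie in $\Omega$. They are distinct and satisfy
$$f(x')-f(x)-\nabla f(x)^\top(x'-x)=\tfrac\mu2\|g'-g\|^2=\tfrac1{2\mu}\|x'-x\|^2 .$$

(d) By Lemma 1(b), each vector in (7) satisfies
$$0\le g_u\le1,\qquad g_v^\top\bar v\ge\tfrac1{14}\|g_v\|\|\bar v\|,\qquad g_v^\top\bar v\ge kg_u\|\bar v\|^2 .$$
These conditions define a convex set, so they hold for $\nabla f(x)$. Since $v=\bar v+\mu g_v$, we obtain $\|\bar v\|\le\|v\|$ and
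$$g_v^\top v\ge\tfrac1{14}\|g_v\|\big(\|\bar v\|+\mu\|g_v\|\big)\ge\tfrac1{14}\|g_v\|\|v\|.$$
Finally, $g_u\|v\|\le g_u\|\bar v\|+\mu\|g_v\|\le(1/k+\mu)\|g_v\|$, and $\mu\le1/k$. ∎

Next we compute the gradient near the axis. For $u>0$ let $\xi=\xi(x)=u^{-p/2}v$. We abbreviate $\omega(u),\delta(u),s(u)$ to $\omega,\delta,s$, and evaluate $z_j,w_j$ at $\delta(u)$. The displacement of $x$ from the $j$-th corner is
$$\zeta_j(x)=\big(\xi(x)-w_j\big)/12 .$$

**Convention.** In the local estimates below, the constants in $O(\cdot)$ depend only on $p$, and in particular **not on $B$**. "Small $u$" means $0<u\le u_*$, where $u_*$ may depend on $B$ and $r_0$. Thus we may assume $\delta^2\le\omega$ and $u\delta\le\omega$. Since $\omega=\delta/B$, an error $O(\omega)$ is below any prescribed fraction of $\delta$ once $B$ is large. We use this finitely many times, and we fix $B$ first and $u_*$ afterwards.

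**Lemma 3.** For large $B$ and small $u$, the following hold.

(a) If $\|\xi\|\le1/4$, then $\|g_v\|\le k\|v\|g_u$.

(b) If $\|\zeta_j(x)\|\le\delta/24$, then $g_u>0$ and $g=g_u(1,sz)$ with $z=z_j+\zeta_j(x)+O(\omega)$.

*Proof.* In both cases $\|v\|\le7u^{p/2}$, so $x\in\Omega$. Lemma 2(a) gives $\mu\|g\|\le\sqrt{2\mu f(x)}\le u/2$. Hence $u/2\le\bar u\le u$. Taking $r=\bar u$ in (5),
$$q(\bar x)\ge\frac{u^p}{p2^p}>a\|\bar v\|^2 .$$
So $r=0$ is not active at $\bar x$. Every active $r$ satisfies $u^p/(p2^p)\le r^{p-1}(2u-r/4)$, again by (5). It therefore lies in the interior of an interval $[c_pu,8u]\subset(0,r_0)$, where $c_p>0$ depends only on $p$.

On this interval write $q_r(\bar x)=\phi(r)+E(r)$, where
$$\phi(r)=r^{p-1}\bar u-\tfrac{p-1}{p}r^p+\tfrac\mu2r^{2p-2},$$
$$E(r)=\tfrac k2r^{p-1}\|\bar v\|^2+r^{3p/2-1}s(r)\,F_{\delta(r)}(r^{-p/2}\bar v).$$
The first term of $E$ has derivative $O(u^{p-1}\omega^2)$. The factor $r^{3p/2-1}s(r)$ is $O(u^p\omega)$ and has derivative $O(u^{p-1}\omega)$. The factor $F_{\delta(r)}(r^{-p/2}\bar v)$ is $O(1)$ and is $O(1/u)$-Lipschitz in $r$. Here we use $|\delta'(r)|=O(\delta(r)/r)$ and $\delta(r)\le1$. Thus $E$ is $O(u^{p-1}\omega)$-Lipschitz.

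At an interior maximizer, $|\phi'(r)|$ is at most this Lipschitz constant. Since $\phi'(r)=(p-1)r^{p-2}(\bar u-r+\mu r^{p-1})$, every active $r$ satisfies
$$r-\mu r^{p-1}=\bar u+O(u\omega).$$
The left side has derivative at least $1/2$, so any two active indices differ by $O(u\omega)$. By (7), $g_u=r^{p-1}(1+O(\omega))>0$ for each active $r$. Hence
$$u=\bar u+\mu g_u=r+O(u\omega).$$
Also $\|v-\bar v\|=\mu\|g_v\|=O(u^{p-1/2})=O(u^{p/2}\omega)$. Consequently, for every active $r$,
$$r^{-p/2}\bar v=\xi+O(\omega),\qquad\delta(r)=\delta+O(\omega),\qquad s(r)=s\,(1+O(\omega)).$$

In case (a), Lemma 1(a) shows that all the vectors $z$ in (7) vanish. So $g_v=kg_u\bar v$, and the claim follows.

In case (b), $r^{-p/2}\bar v$ is within $\delta/2+O(\omega)\le\delta(r)$ of the corner $w_j$ of $F_{\delta(r)}$. By Lemma 1(c), each $z$ in (7) equals $z_j+\zeta_j(x)+O(\omega)$. It remains to note that $k\bar v=O(s\omega)$. ∎

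The next lemma rests on the fact that every short-step trajectory ends up on the floor.

**Lemma 4.** Run Option II on (6) with any admissible $L_f$ and any $x_0\in\Omega$. Then, for all sufficiently large $t$,
$$h_{t+1}\le h_t-Mh_t^{2-2\theta},\qquad M=\frac1{2L_fc^2(1+2k)^2},$$
where $c$ is the HEB constant.

*Proof.* We may assume that $x_t\ne0$ for all $t$. Since $h_t\to0$, the HEB gives $x_t\to0$. Consider a step $x\to x'=(u',v')$ with $\|x\|\le1/k$, linear minimizer $y$ and step size $\eta$. By (1) and Lemma 2(a),(c),
$$\eta\|y-x\|\le(u^{p/2}+\|v\|)/k. \tag{8}$$
From (3), Lemma 2(d) and $\|g\|\le g_u+\|g_v\|$, we get
$$0\le y_u\le\|y_v\|,\qquad y_v^\top v\le-\tfrac1{14}\|y_v\|\|v\|,\qquad\|y_v\|\ge\tfrac k3\|v\|. \tag{9}$$
Thus $\|y-x\|\ge\max\{\|v\|,\|y_v\|\}$, and $u\le|u-y_u|+\|y_v\|\le2\|y-x\|$. Now (8) yields $\eta\le3/k$, and hence
$$u'\ge(1-\eta)u\ge e^{-2\eta}u. \tag{10}$$
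Since $u_t>0$ and $u_t\to0$, it follows that $\sum_t\eta_t=\infty$.

Suppose $\|\xi(x)\|\ge1/8$. Then (8) gives $\eta\|y_v\|\le9\|v\|/k\le\|v\|/28$. Using (9),
$$\|v'\|^2\le\|v\|^2-\Big(\frac{1-\eta}{7}-\frac1{28}\Big)\eta\|y_v\|\|v\|\le\Big(1-\frac{k\eta}{42}\Big)\|v\|^2\le e^{-3p\eta}\|v\|^2 .$$
Together with (10), this gives $\|\xi(x')\|\le e^{-\eta}\|\xi(x)\|$.

Suppose instead $\|\xi(x)\|<1/8$. Then (8) and (10) give
$$\|\xi(x')\|\le\tfrac18(1+9/k)\,e^{3p/k}\le\tfrac14 .$$

Because $\sum_t\eta_t=\infty$, the sequence $\|\xi(x_t)\|$ eventually drops below $1/8$. By the two cases above, it never exceeds $1/4$ afterwards. For large $t$, Lemma 3(a) then gives $\|y_v\|\le k\|v\|$, so
$$\|y_t-x_t\|\le(1+2k)\|x_t\|\le(1+2k)\,c\,h_t^\theta .$$
Since $\eta_t<1$, the step has length $G_t/(L_f\|y_t-x_t\|)$. Substituting this into (1) and using $G_t\ge h_t$ proves the lemma. ∎

In contrast, line search moves from one corner to the next. Put
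$$D_j(x)=(e_j-e_{j+1})^\top\zeta_j(x),\qquad\beta_j=1-\frac{\lambda_j}{12}=\begin{cases}0,&j\text{ even},\\2/3,&j\text{ odd}.\end{cases}$$

**Lemma 5.** Let $B$ be large and $u$ small, and suppose that $\zeta=\zeta_j(x)$ satisfies $\|\zeta\|\le\delta/200$. Then every point $x'=(u',v')$ that Option I can produce from $x$ satisfies $u'=u(1+O(\delta\omega))$ and
$$\zeta_{j+1}(x')=\beta_j\big(\zeta-(e_j^\top\zeta)e_j\big)+D_j(x)\,e_j+O(\omega). \tag{11}$$

*Proof.* By Lemma 3(b), $\nabla f(x)$ is a positive multiple of $(1,sz)$ with $z=z_j+\zeta+O(\omega)$. In particular $\|z\|^2-1=O(\delta)$. By (3),
$$y=(1-\kappa,\,-\kappa sz),\qquad\kappa=(1+s^2\|z\|^2)^{-1/2}.$$
Since $1-u=(1+s^2)^{-1/2}$,
$$\frac{y_u-u}{\kappa}=\sqrt{1+\frac{s^2(\|z\|^2-1)}{1+s^2}}-1=s^2\Big(\frac{\|z\|^2-1}{2}+O(u\delta)\Big).$$
As $v=O(s\omega)$, the search direction is
$$d:=\frac{y-x}{\kappa s}=\Big(s\Big[\frac{\|z\|^2-1}{2}+O(\omega)\Big],\ -z+O(\omega)\Big).$$

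For $|\sigma|\le\delta/50$ consider
$$x^\sigma=x+(\lambda_j+12\sigma)\,u^{p/2}d .$$
This point corresponds to a positive step size $O(\omega)$, so it lies strictly between $x$ and $y$. Its first coordinate is $u(1+O(\delta\omega))$. Hence $s$, $\delta$ and $u^{p/2}$ change by factors $1+O(\omega)$ between $x$ and $x^\sigma$, and
$$\xi(x^\sigma)=w_j+12\zeta-(\lambda_j+12\sigma)(z_j+\zeta)+O(\omega).$$
By (4), $z_j=e_j+O(\delta)$ and $\delta^2\le\omega$, this gives
$$\zeta^\sigma:=\zeta_{j+1}(x^\sigma)=\beta_j\zeta-\sigma e_j+O(\omega). \tag{12}$$

The norm of $\zeta^\sigma$ is at most $\delta/40+O(\omega)$, so Lemma 3(b) applies at $x^\sigma$ with index $j+1$. It shows that $\nabla f(x^\sigma)^\top d$ is a positive multiple of
$$\frac{\|z\|^2-1}{2}-(z_{j+1}+\zeta^\sigma)^\top z+O(\omega)=D_j(x)-e_j^\top\zeta^\sigma+O(\omega), \tag{13}$$
where the terms free of $\zeta$ and $\zeta^\sigma$ cancel by (4).

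By (12), the right side of (13) equals
$$\sigma+(1-\beta_j)e_j^\top\zeta-e_{j+1}^\top\zeta+O(\omega).$$
The two middle terms total at most $\delta/100$ in absolute value. So the directional derivative is negative at $\sigma=-\delta/50$ and positive at $\sigma=\delta/50$.

By convexity, every minimizer of $f$ on $[x,y]$ is a point $x^\sigma$ at which this derivative vanishes. There, (13) gives the component of $\zeta^\sigma$ along $e_j$, and (12) gives the component orthogonal to $e_j$. Together they give (11). ∎

We can now prove the main result.

**Theorem 1.** Let $n\ge3$, let $\theta\in(0,1/2]$, and let $\Omega$ be a Euclidean unit ball in $\mathbb R^n$. There is a convex function $f$ with Lipschitz gradient on $\mathbb R^n$ that has a unique minimizer over $\Omega$, satisfies the HEB with exponent $\theta$ and no larger one, and has both of the following properties.

(i) There is a nonempty open set $U\subset\Omega$ such that, for every $x_0\in U$, Option I satisfies
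$$h_t=\Theta\big(t^{-1/(1-\theta)}\big).$$

(ii) For every admissible $L_f$ and every $x_0\in\Omega$, Option II satisfies
$$h_t=\begin{cases}O\big(t^{-1/(1-2\theta)}\big),&\theta<1/2,\\ O(\rho^t),&\theta=1/2,\end{cases}$$
where $\rho\in(0,1)$ does not depend on $x_0$.

**Remark.** Reaching accuracy $\epsilon$ takes $\Theta(1/\epsilon^{1-\theta})$ iterations in (i) and $O(\max\{1/\epsilon^{1-2\theta},\log(1/\epsilon)\})$ in (ii). These are asymptotic statements about a fixed trajectory, and the implied constants may depend on $x_0$. The set $U$ is small, and we make no claim about Option I outside it or in dimension two. The objective is not strongly convex. For rational $\theta$ it is semi-algebraic, by (6).

*Proof.* After a translation we may use the ball above and the function (6). Lemma 2 gives the statements about the minimizer and the HEB.

For (ii), apply Lemma 4. If $\theta=1/2$, it gives $h_{t+1}\le(1-M)h_t$ for large $t$. If $\nu=1-2\theta>0$, it gives $h_{t+1}^{-\nu}\ge h_t^{-\nu}+\nu M$ for large $t$, unless the error has already reached zero. Both rates follow.

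For (i), let $U_j$ be the set of points $x$ in the interior of $\Omega$ with
$$\|\zeta_j(x)\|<\frac{\delta(u)}{200},\qquad|D_j(x)|<\frac{\delta(u)}{400},\qquad c\,f(x)^\theta<u_* .$$
Take $U=U_0$. This set is open, and it contains $(u,u^{p/2}w_0)$ for all sufficiently small $u$. Option I never increases $f$. So the third condition and the HEB keep $u_t\le u_*$ along any trajectory that starts in $U$.

Let $j$ be even, $x\in U_j$ and $D=D_j(x)$. Let $x'$ and $x''$ be the next two iterates. Since $\beta_j=0$, Lemma 5 gives
$$\zeta_{j+1}(x')=De_j+O(\omega),\qquad D_{j+1}(x')=D+O(\omega).$$
The value of $\delta$ changes by a factor $1+O(\omega)$ in this step, and $O(\omega)=O(\delta/B)$. So for large $B$ the lemma applies again at $x'$, and yields
$$\zeta_{j+2}(x'')=\tfrac23De_j+De_{j+1}+O(\omega),\qquad D_{j+2}(x'')=\tfrac13D+O(\omega).$$
Consequently
$$\|\zeta_{j+2}(x'')\|\le\frac{\sqrt{13}}{3}\cdot\frac{\delta}{400}+O(\delta/B),\qquad|D_{j+2}(x'')|\le\frac{\delta}{1200}+O(\delta/B).$$
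For large $B$ this gives $x''\in U_{j+2}$. By induction, Lemma 5 applies at every iteration.

Since $\delta\omega=Bu^{p-1}$, we obtain
$$u_{t+1}\ge u_t\big(1-Cu_t^{p-1}\big)\qquad\text{for all }t,$$
with $C$ depending on $p$ and $B$. We may assume $Cu_*^{p-1}\le1/2$. Then $u_{t+1}^{1-p}\le u_t^{1-p}+C'$ for a constant $C'$, and the HEB gives
$$h_t\ge(u_t/c)^p\ge c^{-p}\big(u_0^{1-p}+C't\big)^{-p/(p-1)} .$$
As $p/(p-1)=1/(1-\theta)$, this is the lower bound in (i). The upper bound is (2). ∎

## 3 Examples

We close with examples that mark the limits of Theorem 1. The first class shows that the theorem cannot extend beyond $\theta=1/2$ on any strongly convex set. Larger exponents occur, for instance, when the solution is a coordinate vector of an $\ell_{1/\theta}$ ball with $1/2<\theta<1$ and the gradient there is nonzero. The argument is in the spirit of Dunn (1979), who related FW rates to the growth of the linearized objective and proved finite termination in the sharp case. We include it only to locate the threshold.

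**Lemma 6.** Let $\Omega$ be strongly convex, and let $f$ be nonconstant on $\Omega$ and satisfy the HEB with $\theta\in(1/2,1]$. Then the solution $x_*$ is unique, and both options choose $\eta_t=1$ whenever $x_t\ne x_*$ is close enough to $x_*$. For $\theta<1$ they satisfy
$$\|x_{t+1}-x_*\|=O\big(\|x_t-x_*\|^{\theta/(1-\theta)}\big),$$
and for $\theta=1$ they reach $x_*$ in finitely many steps.

*Proof.* Let $L\ge L_f$ be a Lipschitz constant of $\nabla f$ on $\Omega$. The midpoint of two distinct solutions would be interior to $\Omega$. All solutions would then be unconstrained minimizers, giving $f(x)-f_*\le\frac L2\operatorname{dist}(x,\Omega_*)^2$. This contradicts the HEB at small positive distances, so $x_*$ is unique.

Since $1/\theta<2$, smoothness and the HEB give $m>0$ with
$$\nabla f(x_*)^\top(x-x_*)\ge m\|x-x_*\|^{1/\theta}$$
for $x\in\Omega$ near $x_*$. Contracting $\Omega$ toward $x_*$ by a fixed factor extends this to all of $\Omega$, with a smaller $m$.

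Let $d_t=\|x_t-x_*\|$. Because $\nabla f(x_t)^\top(y_t-x_*)\le0$,
$$m\|y_t-x_*\|^{1/\theta}\le\big(\nabla f(x_*)-\nabla f(x_t)\big)^\top(y_t-x_*)\le Ld_t\|y_t-x_*\| .$$
If $\theta=1$ and $d_t<m/L$, this forces $y_t=x_*$. If $\theta<1$, it gives $\|y_t-x_*\|\le(Ld_t/m)^{\theta/(1-\theta)}$. In either case, for small $d_t>0$,
$$G_t\ge h_t\ge(d_t/c)^{1/\theta}>4Ld_t^2\ge L\|y_t-x_t\|^2 .$$
Hence Option II takes $\eta_t=1$. The same inequality shows that $f$ strictly decreases along $[x_t,y_t]$, so Option I does too. Since $d_t\to0$, the claims follow. ∎

Second, the solution in Theorem 1 has to be a boundary point at which the gradient vanishes. If $\nabla f$ has no zero in $\Omega$, both options converge linearly (Levitin and Polyak, 1966). This covers the example in Xu and Yang (2018). If some solution is the center of a ball of radius $R$ inside $\Omega$, then, as in Guélat and Marcotte (1986), $G_t\ge R\|\nabla f(x_t)\|$. Convexity and the HEB give $\|\nabla f(x_t)\|\ge h_t^{1-\theta}/c$. Both options decrease $f$ by at least $\min\{G_t/2,\ G_t^2/(2L_f\operatorname{diam}(\Omega)^2)\}$, so both have the rate in Theorem 1(ii).

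Finally, the advantage can also lie with line search. Take $f(x)=\|x\|^p/p$ with $p=1/\theta>2$, on the unit ball centered at the origin. Option I reaches the solution in one step. Option II satisfies $\|x_{t+1}\|=\|x_t\|-\|x_t\|^{p-1}/L_f$ with $L_f\ge p-1$, so $h_t=\Theta(t^{-1/(1-2\theta)})$ for every $x_0\ne0$. Together with Theorem 1, this shows that neither option dominates the other.
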